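# The Exact Lagrange-Dual Error Exponent of the Typical I.I.D. Random Code under Mismatched Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the error exponent of the typical random code (TRC) for the i.i.d. ensemble and a memoryless channel with general alphabets. The decoder, stochastic or deterministic, uses a product metric that is almost surely positive on the transmitted input-output pair. The result is a Gallager-style concave maximization over three scalars. It gives the almost sure exponent at every positive rate, with at most one exception. When the mean Bhattacharyya distance is finite, it also gives the exponent of the expected logarithm of the error probability at every positive rate. Bounding two of the scalars yields the exact exponent of every moment of order in $(0,1]$. The formula can exceed Merhav's five-parameter lower bound, and the later bound of Cocco, Guillén i Fàbregas and Font-Segura, by an arbitrarily large amount, even for binary-input channels and metrics with positive entries.

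## 1 Introduction

The TRC exponent describes the error probability of most codes in an ensemble, whereas the random coding exponent describes the ensemble mean. Barg and Forney [1] found it for the binary symmetric channel, and Nazari *et al.* [10] bounded it for discrete memoryless channels (DMCs). For fixed composition codes, Merhav [8] obtained an exact expression as an optimization over distributions, and Tamir *et al.* [13] studied the deviations around it.

Less is known about the i.i.d. ensemble once the decoder is not maximum likelihood (ML). For DMCs and mismatched stochastic decoding, Merhav [9] derived a dual lower bound with four maximizations and one minimization, and no matching upper bound. Cocco *et al.* [3] gave a lower bound for general channels and deterministic decoders: the larger of the random coding exponent and an expurgated-type exponent. Truong *et al.* [14] established concentration for ML decoding over DMCs, where the exponent has this two-term form.

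This paper gives the exact exponent in the setting of [9], and for general alphabets as well. There are three main points.

1. The formula has three parameters, all of them maximized, and its converse holds at low, intermediate and high rates alike.
2. The same formula, with two parameters bounded, gives the exponents of the fractional moments of the error probability.
3. The earlier bounds are not tight in general. The bound of [9] misses a constraint on the type of the competing codeword, and the two-term form can fail even when this constraint plays no role.

For DMCs we also confirm a conjecture of [9] about the optimal parameters below the critical rate.

Section 2 describes the setting and recalls the bound of [9]. Section 3 states the main result and discusses it. Section 4 contains the proofs.

## 2 Notation and Background

### 2.1 Notation

Logarithms are natural, $[a]_+=\max\{a,0\}$, and vectors of length $n$ are in bold. We use the conventions $0^0=0$ and $\infty\cdot0=0$. The alphabets $\mathcal X$ and $\mathcal Y$ are standard Borel spaces, $P$ is an input distribution, and $W$ is a channel. Let

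$$\mu(dx,dx',dy)=P(dx)P(dx')W(dy|x).$$

Here $X$ represents the transmitted codeword and $X'$ a competitor. For a distribution $Q$ of $(X,X',Y)$ and a subset $S$ of these variables, $D_S=D(Q_S\|\mu_S)$ is the divergence between the $S$-marginals. We abbreviate $D=D_{XX'Y}$. The Bhattacharyya coefficient of $W(\cdot|x)$ and $W(\cdot|x')$ is denoted by $Z(x,x')$.

### 2.2 Background

Fix $R>0$. The code consists of $M=\lceil e^{nR}\rceil$ independent codewords $\mathbf X_1,\dots,\mathbf X_M$ with law $P^n$. The metric is a measurable function $q:\mathcal X\times\mathcal Y\to[0,\infty)$ with $q(X,Y)>0$ $\mu$-almost surely, and $q(\mathbf x,\mathbf y)=\prod_iq(x_i,y_i)$.

For $0<\beta<\infty$, the decoder selects message $m$ with probability proportional to $q(\mathbf X_m,\mathbf y)^\beta$. For $\beta=\infty$, it selects uniformly among the messages of largest metric. Write

$$r(x,x',y)=\frac{q(x',y)}{q(x,y)},\qquad K_s(x,x')=\int W(dy|x)\,r(x,x',y)^s,$$

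with $r=0$ where the denominator vanishes. Both functions extend to vectors as products.

Let $P_{e|m}$ be the error probability of message $m$ for the given code, and let $P_e=M^{-1}\sum_mP_{e|m}$. The TRC exponent is

$$E_{\rm trc}(R)=\lim_{n\to\infty}-\tfrac1n\mathbb E\ln P_e .$$

The main result of [9] is as follows, with $\rho$ in place of its $1+\theta$.

**Theorem 1** ([9, Theorem 2]). *Let the alphabets be finite and let $q(x,y)=\tilde W(y|x)$ for a channel $\tilde W$. Put*

$$m_\lambda(y)=\Big[\sum_xP(x)q(x,y)^{1/\lambda}\Big]^\lambda,\qquad h(x,x',y)=r(x,x',y)^\sigma\Big[\frac{q(x',y)}{m_\lambda(y)}\Big]^\tau .$$

*Then the TRC exponent is at least*

$$E_{\rm M}(R)=\sup_{\substack{\sigma,\tau\ge0\\ \sigma+\tau\le\beta}}\ \inf_{\lambda\ge0}\ \sup_{\zeta\ge\rho\ge1}\Big\{-\zeta\ln\sum_xP(x)\Big[\sum_{x'}P(x')\Big(\sum_yW(y|x)h\Big)^{1/\rho}\Big]^{\rho/\zeta}-(\zeta+\rho-1-\lambda\tau)R\Big\}.\tag{1}$$

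Theorem 1 is quoted for comparison and is not used in our proofs. We also need Gallager's functions [5]:

$$E_0(\rho)=-\ln\sum_y\Big[\sum_xP(x)W(y|x)^{\frac1{1+\rho}}\Big]^{1+\rho},\qquad E_{\rm x}(\rho)=-\rho\ln\mathbb E_\mu Z(X,X')^{1/\rho},$$

and $E_{\rm ex}(R)=\sup_{\rho\ge1}[E_{\rm x}(\rho)-\rho R]$.

## 3 Main Result and Discussion

### 3.1 Main Result

For $s\ge0$, $\zeta\ge1$ and $\rho>0$, define

$$\Omega(s,\zeta,\rho)=\begin{cases}
\Big\{\displaystyle\int P(dx)\Big(\int W(dy|x)\Big[\int P(dx')\,r^s\Big]^{\rho}\Big)^{1/\zeta}\Big\}^{\zeta}, & \rho\le1\quad\text{(region I)},\\[3mm]
\Big\{\displaystyle\int P(dx)\Big[\int P(dx')\,K_s(x,x')^{1/\rho}\Big]^{\rho/\zeta}\Big\}^{\zeta}, & 1\le\rho\le\zeta\quad\text{(region II)},\\[3mm]
\Big\{\displaystyle\int P(dx')\Big[\int P(dx)\,K_s(x,x')^{1/\zeta}\Big]^{\zeta/\rho}\Big\}^{\rho}, & \rho\ge\zeta\quad\text{(region III)}.
\end{cases}$$

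The expressions agree on the common boundaries. Let

$$G(s,\zeta,\rho)=-\ln\Omega(s,\zeta,\rho)-(\zeta+\rho-1)R,$$

and, with $s$ always finite,

$$E(R,u)=\sup_{0\le s\le\beta}\ \sup_{1\le\zeta\le u}\ \sup_{0<\rho\le u}G(s,\zeta,\rho),\qquad E(R)=\sup_{u\ge1}E(R,u).\tag{2}$$

The function $E(R)$ takes values in $[0,\infty]$ and is convex and non-increasing. Let $R_\infty=\inf\{R>0:E(R)<\infty\}$, with $\inf\emptyset=\infty$.

**Theorem 2.** *In the setting of Section 2, let $R>0$ and $0<\beta\le\infty$.*

*(a) For every $u\in[1,\infty)$,*
$$\lim_{n\to\infty}-\frac un\ln\mathbb E\big[P_e^{1/u}\big]=E(R,u).$$

*(b) If $R\ne R_\infty$, then $-\frac1n\ln P_e\to E(R)$ almost surely, for any joint law of the codes of different lengths.*

*(c) If $\mathbb E_\mu[-\ln Z(X,X')]<\infty$, then $R_\infty=0$, the limit defining $E_{\rm trc}(R)$ exists, and*
$$E_{\rm trc}(R)=E(R).$$

For a DMC, the condition in (c) says that any two inputs in the support of $P$ have a common possible output. It puts no restriction on the metric.

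### 3.2 Discussion

**The form of the formula.** The variables $X$, $X'$ and $Y$ carry the weights $\zeta$, $\rho$ and $1$, and $\Omega$ integrates them out in order of increasing weight. Section 4.2 shows that $G$ is jointly concave in $(\nu,\zeta,\rho)$, where $\nu=s\min\{\rho,1\}$. Thus (2) is a concave program in three variables, and every feasible point gives a lower bound.

The case $u=1$ is the random coding exponent $E_{\rm r}(R)=E(R,1)$, whose ensemble tightness for DMCs is known [7, 11, 12].

The exception in (b) is needed. For the noiseless binary channel with uniform $P$ and $q=W$, we have $R_\infty=\frac12\ln2$. At this rate $\Pr\{P_e=0\}\to e^{-1/2}$ by the birthday problem, and otherwise $P_e\ge1/M$. Hence the exponent has no deterministic limit there.

**The meaning of the three regions.** Let $\mathcal Q$ be the convex set of distributions $Q$ for which $D<\infty$ and $\ln r$ is $Q$-essentially bounded. For $Q\in\mathcal Q$, put $\bar\ell=\mathbb E_Q\ln r$ and

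$$f_X=D_X-R,\qquad f_{X'}=D_{X'}-R,\qquad f_{XX'}=D_{XX'}-2R,\qquad F=\max\{f_X,f_{X'},f_{XX'}\},$$

$$A=D_{XY},\qquad B=D-R+\beta[-\bar\ell]_+,\qquad \Phi=\max\{A,B\}.$$

The proof shows that for $R>R_\infty$,

$$E(R)=\inf\{\Phi(Q):\ Q\in\mathcal Q,\ F(Q)\le0\}.\tag{3}$$

The three constraints say that the code contains a suitable transmitted word, a suitable competitor, and a suitable pair. The derivation in [9] imposes the first and the third, but not the second. Region III corresponds to the missing constraint. It matters when errors are caused by a few atypical codewords that attract the decoder away from many other messages.

Region I with $\zeta>1$ describes a different situation. Many competitors act together, as at high rates, but the transmitted words that dominate the ensemble mean are absent from a typical code.

Let $E^{\rm I},E^{\rm II},E^{\rm III}$ be the suprema of $G$ over the three regions, so that $E$ is their maximum. Then $E^{\rm II}$ is the choice $\tau=0$ in (1). For the i.i.d. ensemble and $\beta=\infty$, the bound of [3] is

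$$E_{\rm C}(R)=\max\Big\{E_{\rm r}(R),\ \sup_{0\le s\le\beta,\ \rho\ge1}G(s,\rho,\rho)\Big\},$$

and we use this notation for every $\beta$. For ML decoding, the region I estimate appears as an intermediate step in [3, eq. (42)], where it is then relaxed to the random coding bound.

**Comparison with Theorem 1.**

**Proposition 1.** *Let the alphabets be finite and $q=\tilde W$.*

*(i) $E_{\rm M}(R)\le E(R)$ for $R\ne R_\infty$.*

*(ii) If $r\le1$ $\mu$-almost surely, then $E_{\rm M}(R)=E^{\rm II}(R)$.*

*(iii) If $\tilde W=W$, $\beta\ge\frac12$ and $0<R\le\dot E_0(1)$, then $E_{\rm M}(R)=E(R)=E_{\rm ex}(2R)+R$, and $\tau=0$ is optimal in (1).*

Part (iii) confirms the conjecture of [9] that $\tau=0$ is optimal up to the critical rate. The value of the exponent for ML decoding is already known [1, 14].

Part (ii) applies to the matched binary erasure channel. With uniform $P$, it gives $E_{\rm M}(R)=E_{\rm ex}(2R)+R$ at all rates. Between the cutoff rate and capacity this equals $E_0(1)-R\le0$, although the true exponent is positive.

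The following examples hold for every $\beta\in(0,\infty]$ and satisfy the condition of Theorem 2(c). They are verified in Section 4.5.

**Example 1 (an unbounded gap).** Let $\mathcal X=\{0,1\}$, $P(0)=0.01$, $0<\delta\le\frac14$, and

$$W=\begin{pmatrix}1-2\delta&\delta&\delta\\ \delta&1-2\delta&\delta\end{pmatrix},\qquad \tilde W=\begin{pmatrix}\frac14&\delta&\frac34-\delta\\[1mm] \frac12&\frac14&\frac14\end{pmatrix}.$$

For every $R\in[0.005,0.006]$,

$$\max\{E_{\rm M}(R),E_{\rm C}(R)\}\le R\quad\text{for all }\delta,\qquad\text{whereas}\qquad\lim_{\delta\to0}E_{\rm trc}(R)=\infty .$$

**Example 2 (region I with $\zeta>1$ is needed).** The input $(i,b)$ is uniform on $\{0,1\}\times\{1,\dots,k\}$. The output is an erasure with probability $\epsilon_i$ and is $b$ otherwise, where $0<\epsilon_0<\epsilon_1<1$. The metric $\tilde W$ is the same channel with both erasure probabilities equal to $\frac12$. For every sufficiently small $R$, and all $k$ large enough given $R$,

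$$E_{\rm trc}=E^{\rm I}>\max\{E_{\rm r},E^{\rm II},E^{\rm III},E_{\rm M},E_{\rm C}\}.$$

## 4 Proof

The direct part uses the fractional moment method of Gallager [5], as do [3, 8, 9]. The converse is a second moment argument, a tool also used in [8, 14]. The two are joined by showing that only nested families of constraints need multipliers. An analogous reduction to chains of subsets was found by Bolthausen and Kistler [2] for nonhierarchical random energy models.

Let $w(r)=\min\{1,r^\beta\}$ for finite $\beta$, and $w(r)=\mathbf 1\{r\ge1\}$ for $\beta=\infty$. Put

$$\Sigma_m(\mathbf y)=\sum_{m'\ne m}w\big(r(\mathbf X_m,\mathbf X_{m'},\mathbf y)\big).$$

Given $m$ and $\mathbf y$, the probability of error lies between $\frac12\min\{1,\Sigma_m\}$ and $\min\{1,\Sigma_m\}$. For $\beta=\infty$ this is immediate. For finite $\beta$, that probability is $z/(1+z)$ with $z=\sum_{m'\ne m}r^\beta$, and $\min\{1,z\}=\min\{1,\Sigma_m\}$.

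### 4.1 Upper bound on the error probability

Let $0\le s\le\beta$ and $v=\max\{\zeta,\rho\}$. We claim that

$$\big(\mathbb E P_e^{1/v}\big)^v\le M^{\zeta+\rho-1}\,\Omega(s,\zeta,\rho)^n.\tag{4}$$

Assume $\Omega<\infty$. We use $w(r)\le r^s$, the subadditivity and concavity of $z\mapsto z^a$ for $0<a\le1$, and the factorization of the integrals over coordinates.

In region I, $\min\{1,z\}\le z^\rho$ and Jensen's inequality give

$$\mathbb E[P_{e|m}\mid\mathbf X_m]\le M^\rho\int W^n(d\mathbf y|\mathbf X_m)\Big[\int P^n(d\mathbf x')\,r^s\Big]^\rho .$$

Therefore

$$\mathbb E(MP_e)^{1/\zeta}\le\sum_m\mathbb E\big(\mathbb E[P_{e|m}\mid\mathbf X_m]\big)^{1/\zeta}\le M^{1+\rho/\zeta}\Omega^{n/\zeta}.$$

In the other regions, start from $MP_e\le\sum_{m\ne m'}K_s(\mathbf X_m,\mathbf X_{m'})$. In region II,

$$\mathbb E(MP_e)^{1/\zeta}\le\sum_m\mathbb E\Big[\sum_{m'\ne m}K_s(\mathbf X_m,\mathbf X_{m'})^{1/\rho}\Big]^{\rho/\zeta}\le M^{1+\rho/\zeta}\Omega^{n/\zeta},$$

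by Jensen's inequality conditionally on $\mathbf X_m$. In region III, group the terms by the competitor and condition on $\mathbf X_{m'}$:

$$\mathbb E(MP_e)^{1/\rho}\le\sum_{m'}\mathbb E\Big[\sum_{m\ne m'}K_s(\mathbf X_m,\mathbf X_{m'})^{1/\zeta}\Big]^{\zeta/\rho}\le M^{1+\zeta/\rho}\Omega^{n/\rho}.$$

This proves (4).

Since $(\mathbb EP_e^{1/u})^u$ is non-increasing in $u$, the lower limit in part (a) is at least $E(R,u)$. Markov's inequality and the Borel–Cantelli lemma, applied to (4) for a sequence of parameters approaching the supremum, give

$$\liminf_{n\to\infty}-\tfrac1n\ln P_e\ge E(R)\quad\text{almost surely}.\tag{5}$$

### 4.2 Duality

We use the following case of Fan's minimax theorem [4]. Let $\mathcal K$ be a nonempty compact convex subset of a Euclidean space, and let $\mathcal C$ be a nonempty convex set. If a real function on $\mathcal K\times\mathcal C$ is continuous and concave in its first argument and convex in its second, then $\max_{\mathcal K}\inf_{\mathcal C}=\inf_{\mathcal C}\max_{\mathcal K}$.

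For $Q\in\mathcal Q$, $\nu\ge0$, $\zeta\ge1$ and $\rho\ge0$, define

$$\begin{aligned}
L_{\rm I}&=(\zeta-1)f_X+(1-\rho)A+\rho(D-R)-\nu\bar\ell,\\
L_{\rm II}&=(\zeta-\rho)f_X+(\rho-1)f_{XX'}+D-R-\nu\bar\ell,\\
L_{\rm III}&=(\rho-\zeta)f_{X'}+(\zeta-1)f_{XX'}+D-R-\nu\bar\ell.
\end{aligned}\tag{6}$$

Let $L(Q;\nu,\zeta,\rho)$ be the expression that belongs to the region of $(\zeta,\rho)$, with $\rho=0$ included in region I. In its own region, each expression has nonnegative coefficients on the divergences. Hence $L$ is convex in $Q$.

The chain rule gives

$$D-D_{XY}-D_{XX'}+D_X=I_Q(X';Y|X),\qquad D_{XX'}-D_X-D_{X'}=I_Q(X;X').$$

It follows that

$$L_{\rm I}-L_{\rm II}=(\rho-1)I_Q(X';Y|X),\qquad L_{\rm II}-L_{\rm III}=(\rho-\zeta)I_Q(X;X').$$

So $L=\min\{L_{\rm I},L_{\rm II},L_{\rm III}\}$, which is continuous and concave in $(\nu,\zeta,\rho)$. With $J=D-D_{XY}\ge0$, the same identities give

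$$f_X+f_{X'}\le f_{XX'}\le f_X+J-R.\tag{7}$$

**Lemma 1.** *For $\rho>0$ and $\nu=s\min\{\rho,1\}$, we have $\inf_{Q\in\mathcal Q}L(Q;\nu,\zeta,\rho)=G(s,\zeta,\rho)$.*

*Proof.* If $r=0$ $\mu$-almost surely, then $\mathcal Q$ is empty and both sides are $+\infty$. Assume otherwise.

In regions I, II and III respectively, order the variables $(\xi_1,\xi_2,\xi_3)$ as $(X,Y,X')$, $(X,X',Y)$ and $(X',X,Y)$. The corresponding weights $(a_1,a_2,a_3)$ are $(\zeta,1,\rho)$, $(\zeta,\rho,1)$ and $(\rho,\zeta,1)$. Let $\Delta_j$ be the conditional divergence between $Q$ and $\mu$ of $\xi_j$ given its predecessors. Then

$$L=\sum_ja_j\Delta_j-\nu\bar\ell-(\zeta+\rho-1)R.$$

For a function $h\ge0$, set $h_3=h$ and

$$h_{j-1}=\big(\mathbb E_\mu[h_j^{1/a_j}\mid\xi_1,\dots,\xi_{j-1}]\big)^{a_j},\qquad N(h)=h_0 .$$

Then $\Omega=N(r^\nu)$.

If $0<N(h)<\infty$, let $Q^h$ have the conditional densities $\phi_j=(h_j/h_{j-1})^{1/a_j}$ with respect to $\mu$. They satisfy $\sum_ja_j\ln\phi_j=\ln h-\ln N(h)$. Hence, whenever $D<\infty$ and $\ln h$ is $Q$-essentially bounded,

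$$\sum_ja_j\Delta_j-\mathbb E_Q\ln h\ge-\ln N(h),\tag{8}$$

because the difference between the two sides is a weighted sum of conditional divergences between $Q$ and $Q^h$. Inequality (8) is trivial if $N(h)=\infty$. Taking $h=r^\nu$ proves $\inf L\ge G$.

Conversely, take $h=r^\nu\mathbf 1\{|\ln r|\le k\}$ with $k$ large. Under $Q^h$, each $\ln\phi_j$ has an integrable negative part, since $z\ln z\ge-1/e$. Their weighted sum is bounded, so each of them is integrable. Thus $Q^h\in\mathcal Q$, and it achieves equality in (8). As $k\to\infty$, monotone convergence gives $N(h)\uparrow\Omega$. ∎

Lemma 1 also proves the concavity asserted in Section 3.2. Together with (6), it gives, for $0\le s\le\beta$,

$$G(s,\zeta,\rho)\le\Phi(Q)+(\max\{\zeta,\rho\}-1)[F(Q)]_+ .\tag{9}$$

In regions I and II, $F$ may be replaced here by $\max\{f_X,f_{XX'}\}$.

**Lemma 2.** *For $1\le u<\infty$,*

$$E(R,u)=\inf_{Q\in\mathcal Q}\{\Phi(Q)+(u-1)[F(Q)]_+\}.$$

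*Proof.* The inequality "$\le$" is (9). For the reverse, assume that $E(R,u)<\infty$, so that $\mathcal Q$ is nonempty.

*Finite $\beta$.* Let

$$\mathcal K=\{(\nu,\zeta,\rho):\ 1\le\zeta\le u,\ 0\le\rho\le u,\ 0\le\nu\le\beta\min\{\rho,1\}\}.$$

At points of $\mathcal K$ with $\rho>0$, Lemma 1 gives $\inf_QL\le E(R,u)$. The same holds at $\rho=0$, because $L(Q;0,\zeta,0)\le L(Q;0,\zeta,\eta)+\eta R$ for every $\eta\in(0,1]$. By the minimax theorem,

$$\inf_Q\max_{\mathcal K}L\le E(R,u).$$

It remains to show that $\max_{\mathcal K}L\ge\Phi+(u-1)[F]_+$ for each $Q$.

Suppose $B\ge A$. Take $\nu=\beta\mathbf 1\{\bar\ell<0\}$. At $(\zeta,\rho)=(1,1),(u,1),(1,u),(u,u)$, the values of $L$ are respectively

$$B,\qquad B+(u-1)f_X,\qquad B+(u-1)f_{X'},\qquad B+(u-1)f_{XX'}.$$

Their maximum is $\Phi+(u-1)[F]_+$.

Suppose $B<A$. Then $J<R$, so (7) gives $f_{X'}<0$ and $f_{XX'}<f_X$. Hence $[F]_+=[f_X]_+$. At $\nu=\rho=0$ and $\zeta\in\{1,u\}$, the values of $L$ are $A$ and $A+(u-1)f_X$. Their maximum is again $\Phi+(u-1)[F]_+$.

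*The case $\beta=\infty$.* Fix $\varepsilon>0$ and put $e_*=E(R,u)$. The function $H(Q)=\max\{A,D-R\}+(u-1)[F]_+$ is finite and convex. We need $Q\in\mathcal Q$ with $\bar\ell\ge0$ and $H(Q)\le e_*+2\varepsilon$.

For each finite $\beta'$, the first case supplies $Q_{\beta'}$ with

$$H(Q_{\beta'})\le e_*+\varepsilon,\qquad\bar\ell(Q_{\beta'})\ge-(e_*+\varepsilon+R)/\beta' .$$

If $\mu(r>1)>0$, there is $Q_+\in\mathcal Q$ with $\bar\ell>0$. The mixture $(1-\eta)Q_{\beta'}+\eta Q_+$ then has both required properties, if $\eta$ is first chosen small and $\beta'$ is then chosen large.

If $r\le1$ almost surely, then $r^s\to r_\infty=\mathbf 1\{r=1\}$ as $s\to\infty$. By dominated convergence, the value of (2) with $r_\infty$ in place of $r$ is at most $e_*$. The argument for finite $\beta$ uses only that $r$ is nonnegative and measurable. Applied to $r_\infty$, it gives a $Q$ concentrated on $\{r=1\}$ with $H(Q)\le e_*+\varepsilon$. ∎

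### 4.3 Lower bound on the error probability

**Lemma 3.** *Let $Q\in\mathcal Q$ have $\Phi(Q)<\infty$. Then, for $u\ge1$,*

$$\limsup_{n\to\infty}-\frac un\ln\mathbb EP_e^{1/u}\le\Phi(Q)+(u-1)[F(Q)]_+ .$$

*If $F(Q)<0$, then also $\limsup_n-\frac1n\ln P_e\le\Phi(Q)$ almost surely.*

*Proof.* Fix $\varepsilon>0$. All estimates below are for sufficiently large $n$.

*A bounded density.* Let $\varphi_S=dQ_S^n/d\mu_S^n$, and write $\varphi$ for the density of the full triple. Let $\mathcal T$ be the set on which

$$\varphi_S\le e^{n(D_S+\varepsilon/2)}\ \text{ for all }S,\qquad\text{and}\qquad r(\mathbf x,\mathbf x',\mathbf y)\ge e^{n\bar\ell}.$$

Under $Q^n$, the first condition has probability tending to one, by the law of large numbers. The second has probability tending to $\frac12$ by the central limit theorem, or equal to one if $\ln r$ is $Q$-almost surely constant. Thus $Q^n(\mathcal T)\ge\frac13$.

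Let $\psi=\varphi\mathbf 1_{\mathcal T}/Q^n(\mathcal T)$. This is a probability density with respect to $\mu^n$, and its marginal densities satisfy, almost everywhere,

$$\psi_S\le3\varphi_S\mathbf 1\{\varphi_S\le e^{n(D_S+\varepsilon/2)}\}\le e^{n(D_S+\varepsilon)}.\tag{10}$$

*Reduction to two statistics.* Define

$$\Lambda_m(\mathbf y)=\frac1{M-1}\sum_{m'\ne m}\psi(\mathbf X_m,\mathbf X_{m'},\mathbf y),\qquad c=e^{-n(\Phi+2\varepsilon)}.$$

On $\mathcal T$ we have $w(r)\ge e^{-n\beta[-\bar\ell]_+}$. By (10), therefore,

$$\Sigma_m\ge(M-1)e^{-n(D+\varepsilon+\beta[-\bar\ell]_+)}\Lambda_m\ge c\Lambda_m .$$

Consequently $P_e\ge cT/2$, where

$$T=\frac1M\sum_m\int W^n(d\mathbf y|\mathbf X_m)\min\{1/c,\Lambda_m(\mathbf y)\}.$$

Let $U$ and $V$ be defined like $T$, with $\Lambda_m$ and $\Lambda_m^2$ respectively in place of the minimum. Since $z-cz^2\le\min\{1/c,z\}\le z$ for $z\ge0$,

$$U-cV\le T\le U.\tag{11}$$

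*Moments of $U$.* We have

$$U=\frac1{M(M-1)}\sum_{m\ne m'}\psi_{XX'}(\mathbf X_m,\mathbf X_{m'}),\qquad\mathbb EU=1.$$

Terms with disjoint index pairs are independent. Symmetrizing the kernel and counting the terms that share one or two indices, as in Hoeffding [6], gives

$$\operatorname{Var}U\le\frac4M\mathbb E\Big(\frac{\psi_X+\psi_{X'}}2\Big)^2+\frac2{M(M-1)}\mathbb E\psi_{XX'}^2\le8e^{n(F+\varepsilon)}.\tag{12}$$

The last step uses (10) and the fact that the second moment of a probability density is at most its essential supremum.

*The mean of $V$.* Given the transmitted word and the channel output, the summands of $\Lambda_m$ are i.i.d. with mean $\psi_{XY}$. Hence

$$\mathbb EV\le\mathbb E\psi_{XY}^2+\frac{\mathbb E\psi^2}{M-1}\le e^{n(A+\varepsilon)}+2e^{n(D-R+\varepsilon)},\qquad\text{so}\qquad c\,\mathbb EV\le3e^{-n\varepsilon}.\tag{13}$$

*Conclusion.* By (11)–(13), $\mathbb ET\ge\frac12$ and $\mathbb ET^2\le9e^{n([F]_++\varepsilon)}$. With $t=1/u$, Hölder's inequality gives

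$$\mathbb ET^t\ge\frac{(\mathbb ET)^{2-t}}{(\mathbb ET^2)^{1-t}}.$$

Combining this with $P_e\ge cT/2$ and letting $\varepsilon\to0$ proves the first assertion.

If $F<0$, take $\varepsilon<-F$. The inequalities of Chebyshev and Markov give

$$\Pr\{T<\tfrac14\}\le\Pr\{U<\tfrac12\}+\Pr\{cV>\tfrac14\}\le32e^{n(F+\varepsilon)}+12e^{-n\varepsilon}.$$

This is summable in $n$. The Borel–Cantelli lemma, followed by $\varepsilon\to0$, proves the second assertion. ∎

### 4.4 Completion of the proof of Theorem 2

Part (a) follows from Section 4.1 and Lemmas 2 and 3.

For part (b), if $R<R_\infty$ then $E(R)=\infty$ and (5) suffices. Let $R_\infty<R'<R$ and $\varepsilon>0$. Choose $u$ so large that

$$\frac{E(R')+\varepsilon}{u-1}<R-R'.$$

Since $\Phi\ge0$, Lemma 2 at rate $R'$ gives a $Q$ with $\Phi\le E(R')+\varepsilon$ and $F<R-R'$ at that rate. Raising the rate to $R$ does not increase $\Phi$, and it lowers $F$ by at least $R-R'$. Hence, at rate $R$,

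$$\inf\{\Phi(Q):F(Q)<0\}\le E(R')+\varepsilon .$$

The convex function $E$ is continuous on $(R_\infty,\infty)$, so this infimum is at most $E(R)$. Lemma 3 and (5) now prove (b). Together with (9), the same inequality proves (3).

For part (c), note that any decoder satisfies

$$MP_e\ge P_{e|1}+P_{e|2}\ge\int\min\{W^n(d\mathbf y|\mathbf X_1),W^n(d\mathbf y|\mathbf X_2)\}\ge\frac12\prod_{i=1}^nZ(X_{1i},X_{2i})^2,$$

where the last step is the Cauchy–Schwarz inequality. Thus

$$0\le-\frac1n\ln P_e\le\frac{\ln(2M)}n-\frac2n\sum_{i=1}^n\ln Z(X_{1i},X_{2i}).$$

The right side converges in $L^1$ to a finite constant. By (5), $E(R)$ is finite for every $R>0$, so $R_\infty=0$. The sequence $-\frac1n\ln P_e$ is also uniformly integrable, so (b) implies convergence of its mean. ∎

### 4.5 Proof of Proposition 1 and verification of the examples

Here the alphabets are finite, and inputs with $P(x)=0$ are deleted.

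**Lemma 4.** *If $Q\in\mathcal Q$ satisfies $f_X\le0$ and $f_{XX'}\le0$, then $E_{\rm M}(R)\le\Phi(Q)$.*

*Proof.* Put $\alpha=\inf_{\lambda>0}[\mathbb E_Q\ln m_\lambda(Y)+\lambda R]$, which depends only on $Q_Y$. Apply (8) in region II to the function $h$ of Theorem 1. Dropping the nonpositive terms in $f_X$ and $f_{XX'}$ gives

$$E_{\rm M}(R)\le\sup_{\substack{\sigma,\tau\ge0\\ \sigma+\tau\le\beta}}\big\{D-R-\sigma\bar\ell+\tau[\alpha-\mathbb E_Q\ln q(X',Y)]\big\}.\tag{14}$$

If $\alpha\le\mathbb E_Q\ln q(X,Y)$, the expression in braces is at most $D-R-(\sigma+\tau)\bar\ell\le B$.

Otherwise, the Gibbs variational formula and the minimax theorem give

$$\alpha=\max\big\{\mathbb E_{\tilde Q}\ln q(X',Y):\ D(\tilde Q_{X'|Y}\|P|Q_Y)\le R\big\},$$

where $\tilde Q=Q_{XY}\tilde Q_{X'|Y}$ and $\tilde Q_{X'|Y}$ ranges over kernels supported on $\{q>0\}$. A maximizing $\tilde Q$ has $J\le R$ and $\bar\ell>0$. It has the same $A$, $f_X$ and $\alpha$ as $Q$, and it satisfies $f_{XX'}\le0$ by (7). Applying (14) to $\tilde Q$ yields $E_{\rm M}(R)\le A+J-R\le A$. ∎

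*Proof of Proposition 1.* Part (i) is trivial for $R<R_\infty$. For $R>R_\infty$ it follows from Lemma 4 and (3).

For (ii), whenever $W(y|x)>0$ we have $m_\lambda(y)\le\max_{\tilde x}q(\tilde x,y)=q(x,y)$, and therefore $h\ge r^{\sigma+\tau}$. The inner supremum in (1) is then at most $E^{\rm II}+\lambda\tau R$. Letting $\lambda\to0$ gives $E_{\rm M}\le E^{\rm II}$, and $\tau=0$ gives the reverse inequality.

For (iii), the choices $s=\sigma=\frac12$, $\tau=0$ and $\zeta=\rho$ show that $E$ and $E_{\rm M}$ are at least $E_{\rm ex}(2R)+R$. Suppose this number is finite. By the minimax theorem, it equals

$$\min\{D_{XX'}-\mathbb E_Q\ln Z(X,X')-R:\ D_{XX'}\le2R\}.$$

The minimizer $Q_{XX'}$ is unique by strict convexity, and hence symmetric. Extend it by

$$Q(y|x,x')=\frac{\sqrt{W(y|x)W(y|x')}}{Z(x,x')}.$$

Symmetry gives $\bar\ell=0$ and $B=E_{\rm ex}(2R)+R$. With (7), it also gives $f_X=f_{X'}\le\frac12f_{XX'}\le0$.

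If $f_{XX'}=0$, then $J\ge R$ by (7). If $f_{XX'}<0$, then $Q_{XX'}$ is the unconstrained minimizer, so

$$Q(x,x',y)\propto P(x)P(x')\sqrt{W(y|x)W(y|x')}.$$

Differentiating $E_0$ then shows that $J=\dot E_0(1)\ge R$. In both cases $B\ge A$, so $\Phi(Q)=E_{\rm ex}(2R)+R$. Inequality (9) and Lemma 4 complete the proof. ∎

*Example 1.* Let $Q_{XX'}$ be $P\times P$ conditioned on $(X,X')\ne(1,0)$, and let $Q_{Y|XX'}=W$. Then

$$D=D_{XX'}=-\ln0.9901<0.01\le2R .$$

Bounding the divergence by the $\chi^2$ distance gives $A=D_X<2\cdot10^{-6}$. Also,

$$\frac{\bar\ell}{Q_{XX'}(0,1)}=(1-2\delta)\ln2-\delta\ln(4\delta)-\delta\ln(3-4\delta)\ge\tfrac12\ln2-\tfrac14\ln3>0 .$$

Hence $f_X\le0$, $f_{XX'}\le0$ and $\Phi(Q)\le R$. Lemma 4 gives $E_{\rm M}\le R$. Inequality (9) for regions I and II gives $E_{\rm C}\le R$.

Now fix $0<s<\min\{1,\beta\}$ and $\rho=2\zeta$. We have $K_s(0,0)=K_s(1,1)=1$. As $\delta\to0$, $K_s(0,1)\to2^s$ and $K_s(1,0)\to0$. Therefore

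$$\Omega^{1/\rho}\to0.99\,(0.99+0.01\cdot2^{s/\zeta})^{1/2}+0.001 .$$

Letting $s\to0$ gives, for every $\zeta\ge1$,

$$\liminf_{\delta\to0}E(R)\ge\zeta(-2\ln0.991-3R)+R .$$

Since $-2\ln0.991>0.018\ge3R$, the right side tends to infinity with $\zeta$.

*Example 2.* Here $r=1$ if the output is erased or $b'=b$, and $r=0$ otherwise. Let

$$\Psi(R)=\sup_{\zeta\ge1}\Big\{-\zeta\ln\frac{\epsilon_0^{1/\zeta}+\epsilon_1^{1/\zeta}}2-(\zeta-1)R\Big\}.$$

Keeping only the erasure term in $\Omega$ gives, for every $k$,

$$E_{\rm r}(R)\le-\ln\frac{\epsilon_0+\epsilon_1}2,\qquad\max\{E^{\rm II}(R),E^{\rm III}(R)\}\le\Psi(R)-R .$$

Moreover, $E_{\rm M}=E^{\rm II}$ by Proposition 1(ii), and $E_{\rm C}\le\max\{E_{\rm r},E^{\rm II}\}$.

In region I,

$$\Omega^{1/\zeta}=\frac12\sum_{i=0}^1\big[\epsilon_i+(1-\epsilon_i)k^{-\rho}\big]^{1/\zeta}.$$

Letting first $k\to\infty$ and then $\rho\to0$ shows that $\liminf_kE^{\rm I}(R)\ge\Psi(R)$. Finally,

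$$\lim_{R\to0}\Psi(R)=-\tfrac12\ln(\epsilon_0\epsilon_1)>-\ln\frac{\epsilon_0+\epsilon_1}2 .$$

The strict inequalities of Example 2 follow for small $R$ and large $k$.
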